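# Identifying Insufficient Data Coverage in High Dimensions with d·polylog(n) Bits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query point is *uncovered* by a dataset of $n$ tuples in $[0,1]^d$ if fewer than $k$ tuples lie within Euclidean distance $\rho$ of it. Asudeh, Shahbazi, Jin and Jagadish proposed describing the uncovered region in advance, up to an error of volume $\varepsilon$, so that queries can be answered without the data. They left the high-dimensional case open.

We show that if $n\le 1.2^d$, then for every dataset, every $k$ and every $\rho$, there is such a description with size and query time $d(\log n/\varepsilon)^{O(1/\varepsilon^2)}$. For fixed $\varepsilon$, a randomized algorithm builds it in near-linear time. Neither $k$ nor $\rho$ is relaxed. Conversely, for small fixed $\varepsilon$ and large $n$, some datasets need $\Omega_\varepsilon(d(\log n)^{\lfloor\varepsilon^{-1/5}\rfloor})$ bits. The upper bound fails if $1.2$ is replaced by any number above $\sqrt2$, or if the queries are binary. For unrestricted $n$ and small fixed $\varepsilon$, the description size changes from superpolynomial to polynomial in $d$ as the ratio $\rho^2/d$ crosses $1/6$.

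## KEYWORDS

Data Coverage; Nearest Neighbors; Sketching; Curse of Dimensionality

## 1 INTRODUCTION

A prediction deserves a warning when the training data contain few examples resembling the query. Asudeh et al. [3] formalized this for continuous attributes: a point is covered when at least $k$ tuples lie within distance $\rho$. The user of a model may have neither the training set nor the time to scan it, so they proposed computing the uncovered region once and distributing a description of it.

In the plane they used Voronoi diagrams. In higher dimensions they trained a classifier on random points of the cube and measured its error by volume. Their sample bound grows like $n^{\lfloor d/2\rfloor}$, and they left algorithms for high dimensions as future work. Standard VC-dimension estimates [4] reduce that bound to $O(nd\log n)$ for fixed error, but this is still more than the size of the dataset. The basic question therefore remains: *can the uncovered region be described much more briefly than the data that define it?*

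We show that in high dimensions it always can. Once $d\ge4\log_2n$, the space occupied by polylogarithmically many tuples suffices to answer 99% of the query space correctly. Extra dimensions help here: the same statement is false when $d\approx1.9\log_2n$.

Concentration of distances does not explain this. Concentration confines the interesting radii to a short interval, and the radii selected by the sensitive region analysis of [3, § 5.2] lie inside it. There, coverage is decided by the *fluctuations* of the $k$-th nearest neighbor distance, and these are what we must predict. Distances also concentrate for binary attributes, where we show that $\Omega(n)$ bits are needed.

**Summary of contributions.** All results concern Euclidean distance. Error is measured by volume unless stated otherwise.

- We prove an anti-concentration inequality for the $k$-th nearest neighbor distance, with a constant independent of $n$, $k$ and $d$. It holds if $n\le c^d$ for a fixed $c<2/\sqrt e\approx1.213$, or if $\rho^2\ge cd$ for a fixed $c>1/6$. (§ 3)
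- Under the first condition, we identify the uncovered region with size and query time $d(\log n/\varepsilon)^{O(1/\varepsilon^2)}$. This is our main result, Theorem 6. Under either condition, when $d$ is large compared with $1/\varepsilon$, the region can also be learned from $d^{O(1/\varepsilon^2)}$ labeled points. (§ 4)
- We prove a lower bound of the same form. For $n\le1.2^d$, small fixed $\varepsilon$ and large $n$, the optimal size is therefore $d(\log n)^{(1/\varepsilon)^{\Theta(1)}}$. We also show that the power $2$ in our exponent $1/\varepsilon^2$ and the constant $1/6$ are sharp. (§ 5)
- We extend the upper bound to queries with independent attributes whose densities are bounded below, provided $d$ is a large enough multiple of $\log n$. (§ 7)

These are complexity results. The constants are large, and we make no claim of practical efficiency.

## 2 PROBLEM DEFINITION

### 2.1 Data Model

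A dataset $\mathcal D$ consists of $n\ge2$ tuples $t^1,\dots,t^n\in[0,1]^d$, with repetitions allowed. No distributional assumption is made on them. Subscripts denote coordinates, $\|\cdot\|$ is the Euclidean norm, and $\oplus$ is symmetric difference. We write $\operatorname{vol}$ for volume in the cube and $\|\cdot\|_2$ for the $L^2$ norm of a function on it.

### 2.2 Coverage Model

**Definition 1** (Uncovered Region [3]). *For $1\le k\le n$ and $\rho\ge0$, the uncovered region $\mathcal U$ consists of the points $q\in[0,1]^d$ with fewer than $k$ tuples at distance at most $\rho$.*

Let $X(q)\in\mathbb R^n$ have entries $X_a(q)=\|q-t^a\|^2$, and let $u(q)$ be its $k$-th smallest entry. Then
$$\mathcal U=\{q: u(q)>\rho^2\}.$$
The function $u$ is Lipschitz. Outside finitely many hyperplanes, $\nabla u(q)=2(q-t)$ for a tuple $t$ with $\|q-t\|^2=u(q)$.

### 2.3 Problem Formulation

**Problem 1** (Compact Identification). *Given $\mathcal D,k,\rho$ and $0<\varepsilon\le1/2$, compute a short description of a set $\widehat{\mathcal U}$ with $\operatorname{vol}(\mathcal U\oplus\widehat{\mathcal U})\le\varepsilon$. Membership in $\widehat{\mathcal U}$ must be decidable from the description and the parameters $n,d,\varepsilon$.*

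Size is counted in bits. Time counts operations on real numbers, including elementary functions and uniform random draws. For lower bounds, a scheme using $b$ bits is any list of $2^b$ measurable sets such that every region under consideration is within error $\varepsilon$ of a listed set.

Fix $\gamma>0$. We use two conditions:
$$\textbf{(A)}\quad \ln n\le\left(\ln2-\tfrac12-\gamma\right)d,\qquad\qquad\textbf{(B)}\quad\rho^2\ge\left(\tfrac16+\gamma\right)d.$$
Condition (A) holds with $\gamma=0.01$ when $n\le1.2^d$, and in particular when $d\ge4\log_2n$. In §§ 3–4, the constants $C$ and those in $O(\cdot)$ depend only on $\gamma$.

## 3 THE BORDER OF THE UNCOVERED REGION

We first show that few queries lie close to the border of $\mathcal U$. The reason is that one fixed vector field moves almost every query away from all relevant tuples at once.

**Lemma 1.** *Assume (A) or (B). There are a smooth function $v$ with compact support in $(0,1)$, depending only on $\gamma$ and the condition assumed, and a set $\mathcal G$ of volume at least $1-C/d$, such that*
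$$\sum_i v(q_i)(q_i-t_i)\ge\gamma d/4$$
*for all $q\in\mathcal G$ and all $t\in\mathcal D$ with $\|q-t\|^2\ge\rho^2-\gamma d/4$.*

*Proof.* We first find $g\in L^2(0,1)$ such that, outside a set of volume $C/d$, all these tuples satisfy
$$\sum_i g(q_i)(q_i-t_i)\ge\gamma d/2.\tag{1}$$

Under (A), let $g(x)=\ln\frac{x}{1-x}$ and $h(x)=-x\ln x-(1-x)\ln(1-x)$. Note that $\int_0^1h=1/2$. Put
$$\Lambda_t(q)=\prod_i2q_i^{t_i}(1-q_i)^{1-t_i}.$$
By the weighted AM–GM inequality, the $i$-th factor is at most $2(t_iq_i+(1-t_i)(1-q_i))$, whose integral is $1$. Hence $\int\Lambda_t\le1$. Markov's inequality and a union bound give $\ln\Lambda_t\le\ln n+\gamma d/4$ for all $t\in\mathcal D$, outside volume $e^{-\gamma d/4}$. Chebyshev's inequality gives $\sum_ih(q_i)\le d/2+\gamma d/4$ outside volume $C/d$. Now (1) follows from (A) and the identity
$$\sum_i g(q_i)(q_i-t_i)=d\ln2-\sum_ih(q_i)-\ln\Lambda_t(q).$$

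Under (B), let $g(x)=2x-1$. Then
$$\sum_i g(q_i)(q_i-t_i)=\|q-t\|^2-\sum_iq_i(1-q_i)+\sum_it_i(1-t_i).$$
The last sum is nonnegative, and $\sum_iq_i(1-q_i)\le d/6+\gamma d/4$ outside volume $C/d$. This again gives (1).

Finally, choose a smooth, compactly supported $v$ with $\int_0^1|v-g|\le\gamma/8$. By Chebyshev's inequality, $\sum_i|v(q_i)-g(q_i)|\le\gamma d/4$ outside volume $C/d$. Since $|q_i-t_i|\le1$, the lemma follows. □

**Theorem 2.** *Under (A) or (B), for every $k$ and every $\eta>0$,*
$$\operatorname{vol}\{q:|u(q)-\rho^2|\le\eta\sqrt d\}\le C(\eta+1/d).$$

*Proof.* We may assume $\eta\le\gamma/8$. Call the set in question $\mathcal B$. Choose a smooth $\psi:\mathbb R\to\mathbb R$ with $\psi(\rho^2)=0$ and $0\le\psi'\le1$, such that $\psi'=1$ within distance $\eta\sqrt d$ of $\rho^2$ and $\psi'=0$ beyond distance $2\eta\sqrt d$. Then $|\psi|\le2\eta\sqrt d$. Integration by parts gives
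$$\int\psi'(u)\sum_iv(q_i)\,\partial_iu\;dq=-\int\psi(u)\sum_iv'(q_i)\;dq.$$
The variables $v'(q_i)$ are independent and centered, so the right side is at most $2\eta d\|v'\|_2$.

Wherever $\psi'(u)\ne0$, we have $u\ge\rho^2-\gamma d/4$. By Lemma 1, the left integrand is at least $\psi'(u)\gamma d/2$ almost everywhere on $\mathcal G$. Elsewhere it is at least $-2d\|v\|_\infty$. Therefore
$$\frac{\gamma d}2\operatorname{vol}(\mathcal B\cap\mathcal G)\le2\eta d\|v'\|_2+2d\|v\|_\infty\operatorname{vol}(\mathcal G^c).$$
Divide by $\gamma d/2$ and use $\operatorname{vol}(\mathcal G^c)\le C/d$. □

## 4 HIGH-DIMENSIONAL COVERAGE

Theorem 2 lets us replace the indicator of $\mathcal U$ by a smooth function in which only interactions among $O(1/\varepsilon^2)$ attributes matter. There are $d^{O(1/\varepsilon^2)}$ such interactions, too many to store. We will express their sum as an average of simple random functions, each specified by a few tuples, and store a sample of those.

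### 4.1 Review: The ANOVA Decomposition

Let $E_i$ integrate out coordinate $i$. Every $f\in L^2$ is the sum of the orthogonal components [10]
$$f_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,f,\qquad S\subseteq[d].$$
Write $f^{=j}=\sum_{|S|=j}f_S$ and $f^{\le r}=\sum_{j\le r}f^{=j}$.

Let $K(x,y)=y-\mathbf 1[y\ge x]$. Then $|K|\le1$ and $\int_0^1K(x,y)\,dx=0$. A smooth function $g$ of one variable satisfies $g(x)-\int_0^1g=\int_0^1g'(y)K(x,y)\,dy$. Applying this coordinatewise to a smooth $f$ gives
$$f_S(q)=\int_{[0,1]^d}\Big(\prod_{i\in S}\partial_i\Big)f(y)\prod_{i\in S}K(q_i,y_i)\,dy\tag{2}$$
and
$$r\,\|f-f^{\le r}\|_2^2\le\sum_S|S|\,\|f_S\|_2^2=\sum_i\|f-E_if\|_2^2\le\int\|\nabla f\|^2.\tag{3}$$

### 4.2 Approximating the Uncovered Region

Let $\sigma(s)=1/(1+e^{-s})$ and $\lambda=\ln(2n)>1$. For $x\in\mathbb R^n$, let $z(x)$ be the unique solution of
$$\sum_{a=1}^n\sigma(z-x_a)=k-\tfrac12.$$
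This kind of implicit threshold is used in differentiable top-$k$ layers [1, 24]. It is smooth by the implicit function theorem. We need bounds on its derivatives that do not depend on $k$ or $n$.

**Lemma 3.** *(i) The value $z(x)$ is within $\lambda$ of the $k$-th smallest entry of $x$, and $\nabla z(x)$ is a probability vector.*

*(ii) Suppose $|\varphi^{(\ell)}|\le\ell!$ for all $\ell\ge0$, and let $\Psi=\varphi\circ z$. For every $x$ and $j\ge0$, one can draw a random weight $\omega$ and indices $a_1,\dots,a_j\in[n]$ such that $|\omega|\le12^j(j!)^2$ and*
$$D^j\Psi(x)[v^1,\dots,v^j]=\mathbb E\big[\omega\,v^1_{a_1}\cdots v^j_{a_j}\big]\qquad\text{for all }v^1,\dots,v^j\in\mathbb R^n.$$
*Given $z(x)$, a draw takes time $O(n)(j+1)^{O(j)}$ and one evaluation of a derivative of $\varphi$.*

*Proof.* Let $x_{(k)}$ be the $k$-th smallest entry. At $z=x_{(k)}+\lambda$ the defining sum is at least $k-k/(2n+1)$. At $z=x_{(k)}-\lambda$ it is at most $k-1+n/(2n+1)$. The root thus lies between these points. Put
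$$p_a=\frac{\sigma'(z-x_a)}{\sum_b\sigma'(z-x_b)},\qquad w_a=1-2\sigma(z-x_a)\in(-1,1).$$
For a direction $v\in\mathbb R^n$, write $\bar v=\sum_bp_bv_b$. Implicit differentiation gives
$$\begin{aligned}\partial_vz&=\bar v,\qquad\partial_vw_a=\tfrac12(w_a^2-1)(\bar v-v_a),\\ \partial_vp_a&=p_a\Big[w_a(\bar v-v_a)-\sum_bp_bw_b(\bar v-v_b)\Big].\end{aligned}\tag{4}$$
This proves (i).

For (ii), we claim that $D^j\Psi[v^1,\dots,v^j]$ is a sum of $T_j\le12^jj!$ terms of the form
$$c\,\varphi^{(\ell)}(z)\sum_{b_1,\dots,b_{2j}}p_{b_1}\cdots p_{b_{2j}}\,W(w_{b_1},\dots,w_{b_{2j}})\,v^1_{b_{m_1}}\cdots v^j_{b_{m_j}}.$$
Here $|c|\le1$, $\ell\le j$, $m_1,\dots,m_j\in[2j]$, and $W$ is a monic monomial of degree at most $j$.

The claim is clear for $j=0$. Differentiate one term using (4). The factor $\varphi^{(\ell)}$ yields one new term. Each of the at most $j$ factors $w$, and each of the $2j$ factors $p$, yields four. Every new term uses at most two more summation indices and raises the degree of $W$ by at most one. Unused indices can be added because $\sum_bp_b=1$. Hence $T_{j+1}\le(12j+1)T_j$, proving the claim.

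Now choose one of the $T_j$ terms uniformly and draw $b_1,\dots,b_{2j}$ independently from $p$. Return $\omega=T_j\,c\,\varphi^{(\ell)}(z)W$ and the indices $b_{m_1},\dots,b_{m_j}$. □

For an accuracy parameter $0<\eta\le1$, set
$$\tau=\frac{\eta\sqrt d}{\lambda},\qquad\tilde u(q)=\tau\,z\!\left(\frac{X(q)}\tau\right),\qquad f(q)=\sigma\!\left(\frac{\tilde u(q)-\rho^2}{\eta\sqrt d}\right).$$
Thus $f=\Psi(X/\tau)$ with $\varphi(z)=\sigma((z-\rho^2/\tau)/\lambda)$. Since $|\sigma|\le1$ on the complex strip $|\operatorname{Im}s|\le\pi/2$, Cauchy's estimate gives $|\varphi^{(\ell)}|\le\ell!$. So Lemma 3 applies.

**Lemma 4.** *Assume (A) or (B), and $d\ge1/\eta$. Then $\|f-\mathbf 1_{\mathcal U}\|_2^2\le C\eta$ and $\int\|\nabla f\|^2\le C/\eta$.*

*Proof.* Lemma 3(i) gives $|\tilde u-u|\le\eta\sqrt d$ and $\|\nabla\tilde u\|\le2\sqrt d$. Let $Y=|u-\rho^2|/(\eta\sqrt d)$. From $\sigma(-s)\le e^{-s}$ and $\sigma'(s)\le e^{-|s|}$ we obtain
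$$|f-\mathbf 1_{\mathcal U}|\le e^{1-Y},\qquad\|\nabla f\|\le\frac2\eta e^{1-Y}.$$
By Theorem 2,
$$\int e^{-2Y}=\int_0^\infty2e^{-2s}\operatorname{vol}\{Y\le s\}\,ds\le C(\eta+1/d)\le2C\eta.\qquad\square$$

### 4.3 Identifying the Uncovered Region

A *record of order $j$* is generated as follows. Draw $y$ uniformly from the cube, apply Lemma 3(ii) at $x=X(y)/\tau$, and keep $(\omega,y,t^{a_1},\dots,t^{a_j})$. The record defines the function
$$R(q)=\frac\omega{j!}\Big(\frac2\tau\Big)^j\sum_{\substack{i_1,\dots,i_j\in[d]\\\text{distinct}}}\ \prod_{m=1}^jA_{m,i_m}(q),\qquad A_{m,i}(q)=(y_i-t^{a_m}_i)K(q_i,y_i).\tag{5}$$
For $j=0$, this means $R=\omega$.

**Lemma 5.** *Let $r\ge1$. A record of order $j\le r$ satisfies $\mathbb ER=f^{=j}$ and*
$$\|R\|_2\le B:=(24r^2\lambda/\eta)^r.$$

*Proof.* Each $X_a$ is a sum of functions of single coordinates, so its mixed partial derivatives vanish. For distinct $i_1,\dots,i_j$, the chain rule and Lemma 3 therefore give
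$$\partial_{i_1}\cdots\partial_{i_j}f(y)=\tau^{-j}D^j\Psi(X(y)/\tau)[\partial_{i_1}X,\dots,\partial_{i_j}X]=\Big(\frac2\tau\Big)^j\mathbb E\Big[\omega\prod_m(y_{i_m}-t^{a_m}_{i_m})\Bigm|y\Big].$$
Substituting into (2) and summing over $|S|=j$ gives $\mathbb ER=f^{=j}$.

Each $A_{m,i}$ depends only on $q_i$, has mean zero, and is bounded by $1$. Group the sum in (5) by the set $\{i_1,\dots,i_j\}$. The groups are orthogonal, and each is bounded by $j!$. The squared norm of the sum is thus at most $\binom dj(j!)^2\le d^jj!$. Since $\sqrt d/\tau=\lambda/\eta$, we get $\|R\|_2\le(24\lambda/\eta)^j(j!)^{3/2}\le B$. □

The dimension has cancelled in $B$, so the number of records needed does not depend on $d$.

**Algorithm 1** UNCOVERED-HD

```
1: function Identify(D, k, ρ, η)
2:     r ← ⌈1/η²⌉;  B ← (24 r² λ/η)^r;  M ← ⌈(r+1) B²/η⌉
3:     for j = 0, ..., r do
4:         generate and store M independent records of order j
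5: function Query(q)                       // is q uncovered?
6:     F(q) ← (1/M) · (sum of R(q) over all stored records)
7:     return F(q) > 1/2
```

**Theorem 6.** *Assume (A), and let $L=(\ln(2n)/\varepsilon)^{C/\varepsilon^2}$ for a sufficiently large $C$. For every $\mathcal D$, $k$ and $\rho$, a randomized algorithm solves Problem 1 with probability at least $3/4$. It runs in time $ndL$ and outputs at most $dL$ bits, from which any query is evaluated in time $dL$.*

*Proof.* We take $\eta=\varepsilon/(4C_1)$, where the constant $C_1\ge1$ is fixed below. Suppose first that $d\ge1/\eta$, and run Algorithm 1.

*Error.* By independence and Lemma 5,
$$\mathbb E\|F-f^{\le r}\|_2^2\le(r+1)B^2/M\le\eta.$$
By (3) and Lemma 4, $\|f-f^{\le r}\|_2^2\le C/(\eta r)\le C\eta$. Using Lemma 4 once more,
$$\mathbb E\|F-\mathbf 1_{\mathcal U}\|_2^2\le C\eta.\tag{6}$$

*Precision.* Compute each root $z$ to within $\delta=\eta/(r^3B)$, by bisection in the interval of Lemma 3(i). This changes each $p_a$ by a factor $e^{O(\delta)}$ and each possible weight by $O(r^2\delta)12^j(j!)^2$. The bound $\|R\|_2\le B$ still holds, and $\mathbb ER$ moves by $O(r^2\delta B)$ in $L^2$. The total bias in $F$ is therefore $O(\eta)$.

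Next round each stored number to $b$ binary places. Every $A_{m,i}$ remains centered and bounded by $1$, and moves by $O(2^{-b/2})$ in $L^2$. The orthogonality argument of Lemma 5 shows that $R$ moves by $O(rB2^{-b/2})$. Hence (6) survives with $b=O(\log(rB/\eta))$.

At a misclassified point, $|F-\mathbf 1_{\mathcal U}|\ge1/2$. By (6), the expected misclassified volume is at most $C_1\eta$, for a constant $C_1\ge1$ depending only on $\gamma$. This equals $\varepsilon/4$, and Markov's inequality gives the success probability.

*Complexity.* There are $(r+1)M=(\lambda/\eta)^{O(r)}$ records. Each contains $O(rd)$ numbers of $O(\log(rB/\eta))$ bits. Generating one takes $O(nd)$ time for the distances, $O(n\log(\lambda/\delta))$ for the root, and $nr^{O(r)}$ for the draw.

The sum in (5) is the permanent of a $j\times d$ matrix. It can be evaluated in $O(j2^jd)$ time by scanning the columns and keeping one partial sum for each subset of the rows. These bounds give the theorem when $d\ge1/\eta$.

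If $d<1/\eta$, then (A) gives $n\le e^{1/\eta}$, and we can afford to store the input. A sphere has area at most $2d$ inside the cube, because that part of it lies on the boundary of a convex subset of the cube. Rounding the tuples and $\rho$ to $O(\log(nd/\varepsilon))$ bits per number therefore changes $\mathcal U$ by volume at most $\varepsilon$. □

### 4.4 Learning from Labels Alone

The multi-dimensional algorithm of [3] trains on random points labeled as covered or uncovered. Polynomially many such labels suffice, by the low-degree method [18].

**Theorem 7.** *Assume (A) or (B), and $d\ge C/\varepsilon$. With probability at least $3/4$, the region $\mathcal U$ can be identified to error $\varepsilon$ from $d^{O(1/\varepsilon^2)}$ uniformly random labeled points. The time and description size obey the same bound.*

*Proof.* Use the orthonormal basis $\chi_\alpha(q)=\prod_{i:\alpha_i>0}\sqrt2\cos(\pi\alpha_iq_i)$, for $\alpha\in\mathbb Z_{\ge0}^d$. Integration by parts and Bessel's inequality give
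$$\sum_\alpha\pi^2\|\alpha\|^2\langle f,\chi_\alpha\rangle^2\le\int\|\nabla f\|^2.$$
Let $r=\lceil\eta^{-2}\rceil$. By Lemma 4, $\mathbf 1_{\mathcal U}$ is within squared distance $C\eta$ of the span of the $\chi_\alpha$ with $\|\alpha\|^2\le r$. There are at most $(d+1)^r$ of these functions.

Estimate their coefficients by averaging over $\lceil(d+1)^r/\eta\rceil$ labeled points. The variances sum to at most $\eta$. Round the estimates to multiples of $\eta(d+1)^{-r}$. The resulting function satisfies (6), so thresholding it at $1/2$ works when $\eta$ is a small constant multiple of $\varepsilon$. □

## 5 LOWER BOUNDS

All constructions in this section use $k=1$. A dataset can therefore be enlarged by repeating tuples without changing its region.

### 5.1 The Optimal Description Size

**Theorem 8.** *There are absolute constants $C_0\ge2$ and $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $r=\lfloor\varepsilon^{-1/5}\rfloor$, $m\ge r$ and $d\ge C_0m$. Any scheme with error $\varepsilon$ for all datasets of $2^m$ tuples and all radii needs at least $\frac{\varepsilon}{20}d\binom mr$ bits.*

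For large $n\le1.2^d$, take $m=\lfloor(\log_2n)/C_0\rfloor$. The bound becomes $\Omega_\varepsilon(d(\log n)^r)$.

*Proof.* We hide random polynomial threshold functions in the tuples and recover them approximately from a few uncovered regions. Translate the cube to $[-\frac12,\frac12]^d$.

*The hidden functions.* Let $\ell=\lfloor d/(2m)\rfloor\ge d/(4m)$ and $d'=d-m\ell\ge d/2$. For $s\in\{\pm1\}^m$, define the unit vector
$$\Phi(s)=\binom mr^{-1/2}\Big(\prod_{b\in T}s_b\Big)_{T\subseteq[m],\,|T|=r}.$$
Take independent standard Gaussian vectors $J_1,\dots,J_{d'}$, and set $G_i(s)=\langle J_i,\Phi(s)\rangle$ and $g_i(s)=\operatorname{sign}G_i(s)$. For arrays indexed by $(i,s)$, let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ be the inner product and norm obtained by averaging over $(i,s)$.

If $s,s'$ differ in $\delta m$ places, then $\langle\Phi(s),\Phi(s')\rangle\ge1-2r\delta$. Consequently
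$$\Pr[g_i(s)\ne g_i(s')]=\frac1\pi\arccos\langle\Phi(s),\Phi(s')\rangle\le\sqrt{r\delta}.$$
Call $J$ *good* if:

1. for every pair $s,s'$, the fraction of indices $i$ with $g_i(s)\ne g_i(s')$ is at most $\sqrt{r\delta}+10^{-4}$, where $\delta m$ is their Hamming distance;
2. $\|G\|_*\le2$ and $\langle G,g\rangle_*\ge0.7$.

For large $C_0$, the probability of being good is at least $1/2$. For the first property, use Hoeffding's inequality and a union bound over $4^m$ pairs. For the second, use Markov's inequality with $\mathbb E\|G\|_*^2=1$, and Chebyshev's inequality over the independent rows with $\mathbb E|G_i(s)|=\sqrt{2/\pi}>0.79$.

*The dataset.* Fix a good $J$ and let $a=\varepsilon^{0.45}$. Divide the first $m\ell$ coordinates into $m$ blocks of size $\ell$. For each $s$, create a tuple equal to $s_b/2$ throughout block $b$, and to $a\,g(s)$ on the last $d'$ coordinates.

For a uniform query $q$, let $\xi\in\mathbb R^m$ be its block sums and $y$ its last $d'$ coordinates. All tuples have the same norm, so the nearest one is indexed by a maximizer $s^*$ of $\langle s,\xi\rangle+2a\langle y,g(s)\rangle$. Comparing with $s^0=\operatorname{sign}\xi$ gives
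$$\mathbb E\sum_{b:\,s_b^*\ne s_b^0}|\xi_b|\le2a\,\mathbb E\max_s|\langle y,g(s)\rangle|=O(a\sqrt{dm}),$$
by the sub-Gaussian maximal inequality. The density of $\xi_b/\sqrt\ell$ is bounded by an absolute constant, since it is log-concave with variance $1/12$. Separate the blocks according to whether $|\xi_b|\le\sqrt{a\ell}$. The expected fraction of blocks on which $s^*$ and $s^0$ differ is then at most
$$O(\sqrt a)+O\Big(\frac{a\sqrt{dm}}{m\sqrt{a\ell}}\Big)=O(\sqrt a).$$
Let $\beta$ be the expected fraction of indices with $g_i(s^*)\ne g_i(s^0)$. By goodness and Jensen's inequality, $\beta\le10^{-4}+O(r^{1/2}a^{1/4})$. The last term tends to zero with $\varepsilon$.

*Recovering $g$ from $u$.* Define a linear map from functions on the cube to arrays by
$$(\mathcal MF)_i(s)=-\frac6a\,\mathbb E[y_iF(q)\mid s^0=s].$$
The vector $s^0$ is uniform and independent of $y$. Thus $\mathcal M$ annihilates constants, and Bessel's inequality gives
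$$\|\mathcal MF\|_*\le\frac{\sqrt6}{a\sqrt d}\|F\|_2.\tag{7}$$
Let $\nu(x)=(1/4-x^2)/2$, so that $0\le\nu(y_i)\le1/8$ and $\mathbb E\nu(y_i)=1/12$. Integrate by parts in $y_i$, using $\nu'(x)=-x$ and $\partial_{y_i}u=2y_i-2ag_i(s^*)$. This gives
$$(\mathcal Mu)_i(s)=12\,\mathbb E[\nu(y_i)g_i(s^*)\mid s^0=s].$$
The right side differs from $g_i(s)$ by at most $3\Pr[g_i(s^*)\ne g_i(s)\mid s^0=s]$. For small $\varepsilon$, we conclude that
$$\|\mathcal Mu-g\|_*\le3\sqrt\beta\le0.04.\tag{8}$$

*Recovering $u$ from regions.* Let $h=\sqrt{\varepsilon d}$, $H=\lceil\varepsilon^{-1/2}\ln(1/\varepsilon)\rceil$, and
$$F=h\sum_{|j|\le H}\mathbf 1[u>\mathbb Eu+jh].$$
Pointwise, $|F-Hh-(u-\mathbb Eu)|\le h+(|u-\mathbb Eu|-Hh)_+$. Changing one coordinate changes $u$ by at most $1$, so McDiarmid's inequality gives $\Pr[|u-\mathbb Eu|>x]\le2e^{-2x^2/d}$. Hence $F$ is within $O(h)$ of $u$ in $L^2$, up to an additive constant.

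Each set in the definition of $F$ is an uncovered region, up to a null set; for a negative level, take $\rho=0$. Replace each by its approximation in a $b$-bit scheme, and call the result $\widehat F$. Then
$$\|F-\widehat F\|_2\le h(2H+1)\sqrt\varepsilon=O(h\ln(1/\varepsilon)).$$
By (7) and (8), for small $\varepsilon$,
$$\|\mathcal M\widehat F-g\|_*\le0.04+O(\varepsilon^{0.05}\ln(1/\varepsilon))\le0.1.$$
So a fixed list of at most $2^{b(2H+1)}\le2^{b/\varepsilon}$ arrays approximates $g$ to within $0.1$ for every good $J$.

*Counting.* Fix a listed array $\hat g$. If $J$ is good and $\|g-\hat g\|_*\le0.1$, then $\|\hat g\|_*\le1.1$ and $\langle G,\hat g\rangle_*\ge0.5$. By Bessel's inequality on $\{\pm1\}^m$, the centered Gaussian variable $\langle G,\hat g\rangle_*$ has variance at most $\|\hat g\|_*^2/(d'\binom mr)$. The event therefore has probability at most $\exp(-d'\binom mr/10)$. Summing over the list,
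$$2^{b/\varepsilon}\exp\Big(-\frac d{20}\binom mr\Big)\ge\frac12.$$
For large $C_0$, this implies $b\ge\frac\varepsilon{20}d\binom mr$. □

### 5.2 The Role of the Assumptions

We use the following consequence of two results of Chernozhukov, Chetverikov and Kato, [6, Proposition 2.1] and [5, Theorem 2].

**Gaussian comparison.** *Let $Z^1,\dots,Z^m$ be independent centered vectors in $\mathbb R^N$, with $m,N\ge4$, whose entries have variance $1$ and absolute value at most $B$. Let $V=m^{-1/2}\sum_jZ^j$. Let $\Gamma$ be a centered Gaussian vector with unit variances and covariances within $\Delta\in(0,1)$ of those of $V$. Then, for every real $x$ and nonempty $S\subseteq[N]$,*
$$\Big|\Pr[\min_{a\in S}V_a>x]-\Pr[\min_{a\in S}\Gamma_a>x]\Big|\le C\Big(\frac{B^2\ln^7(Nm)}m\Big)^{1/6}+C\Big(\Delta\ln^2\frac N\Delta\Big)^{1/3},\tag{9}$$
*where $C$ is absolute.*

**Theorem 9.**

*(a) Fix $0<\alpha<1/6$. For large $d$, radius $\rho=\sqrt{\alpha d}$ and unrestricted $n$, error $1/25$ requires $\frac18\exp(d^{1/12})$ bits. For a suitable radius, the same bound holds with $n\le(\sqrt2+o(1))^d$.*

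*(b) There is an absolute $c>0$ such that, for large $n$ and $d=\lceil\ln^{24}n\rceil$, error $c/\sqrt{\ln n}$ requires $n/8$ bits.*

*(c) For $n,d$ as in (b), suppose that tuples and queries lie in $\{0,1\}^d$, and measure error by the uniform distribution on $\{0,1\}^d$. Then error $1/25$ requires $n/8$ bits.*

Part (a) and Theorem 7 give the threshold at $\rho^2=d/6$. Part (b) rules out replacing $1/\varepsilon^2$ by $1/\varepsilon^{2-\delta}$ in Theorem 6 for any fixed $\delta>0$, since that would give $n^{o(1)}$ bits.

*Proof.* In each part we form datasets indexed by subsets $S\subseteq[N]$, whose regions satisfy $\mathcal U_S\cap\mathcal U_{S'}=\mathcal U_{S\cup S'}$. Thus
$$\Pr[\mathcal U_S\oplus\mathcal U_{S'}]=\Pr[\mathcal U_S]+\Pr[\mathcal U_{S'}]-2\Pr[\mathcal U_{S\cup S'}].\tag{10}$$
A greedy packing gives at least $2^{N/8}$ nonempty sets with $|S\oplus S'|\ge N/4$ pairwise. If their regions differ pairwise by more than $2\varepsilon$, then $N/8$ bits are needed. In particular, suppose that
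$$\Pr[\mathcal U_S]=e^{-|S|/N}+o(1)\quad\text{uniformly in }S.\tag{11}$$
Then (10) is at least $1/(4e)-o(1)>2/25$ on the packing. Throughout, define $\theta$ by $\Pr[\zeta\le-\theta]=1/N$ for a standard normal $\zeta$, so that $\theta\sim\sqrt{2\ln N}$.

*(a)* Let $\kappa(x,y)$ be the squared distance from $(x,y)$ to $\{(0,0),(1,1)\}$. For every $x\in[0,1]$,
$$\int_0^1\kappa(x,y)\,dy=x^2(1-x)+\frac{(1-x)^3}3+x(1-x)^2+\frac{x^3}3=\frac13.$$
Since $\kappa$ is symmetric, its values on distinct pairs of query coordinates are uncorrelated, even if the pairs share a coordinate. Let $\varsigma^2>0$ be its variance.

Put $Q=\lceil d^{1/5}\rceil$ and $N=\lceil\exp(d^{1/12})\rceil$. Form $m=\Theta(d/Q)$ disjoint groups of $2Q$ coordinates, with $m$ specified below. Name the coordinates in each group $x_i,y_i$ for $i\in\mathbb Z_Q$. By Chernoff's bound, there are words $c^1,\dots,c^N\in\mathbb Z_Q^m$ of which any two agree in at most $2m/Q$ places.

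In group $j$, the word $c^a$ pairs $x_i$ with $y_{i+c^a_j}$. Let $\mathcal C_a$ consist of the $2^{Qm}$ binary vectors that are constant on each of these pairs. The squared distance to $\mathcal C_a$ is the sum of $\kappa$ over the pairs. Write it as
$$Qm/3+\varsigma\sqrt{Qm}\,V_a.$$
Then (9) applies with $B=O(\sqrt Q)$, $\Delta=2/Q$ and independent $\Gamma_a$, and its right side is $o(1)$.

For the first assertion, take the least $m$ with $Qm/3-\theta\varsigma\sqrt{Qm}\ge\alpha d$. The excess is at most $Q$, and $2Qm\le d$ for large $d$ because $\alpha<1/6$. The dataset for $S$ is the product of $\bigcup_{a\in S}\mathcal C_a$ with a grid of spacing $1/d$ on the unused coordinates. The grid adds at most $1$ to $u$.

For the second assertion, take $m=\lfloor d/(2Q)\rfloor$ and $\rho^2=Qm/3-\theta\varsigma\sqrt{Qm}$. Set the unused coordinates of every tuple to $0$, which adds at most $2Q$ to $u$. There are at most $N2^{d/2}$ tuples.

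In both cases $\mathcal U_S$ lies between the two events $\{\min_{a\in S}V_a>-\theta\pm O(Q/\sqrt d)\}$. Since $\theta Q/\sqrt d\to0$, the normal tail at either threshold is $(1+o(1))/N$. Now (9) gives (11).

*(b)* Center the cube at the origin and put $N=n$. Random choice gives $s^1,\dots,s^N\in\{\pm1\}^d$ with pairwise inner products at most $d^{3/4}$ in absolute value. The dataset for $S$ is $\{s^a/2:a\in S\}$. Write
$$\|q-s^a/2\|^2=d/3+\sqrt{4d/45}\;V_a.$$
Since $\operatorname{Var}q_i^2=1/180$ and $\operatorname{Var}q_i=1/12$, the $V_a$ have variance $1$ and covariances $1/16+O(d^{-1/4})$. Apply (9) with $\Gamma_a=(\zeta_0+\sqrt{15}\,\zeta_a)/4$, where the $\zeta$'s are independent standard normals. The error is $O(\ln^{-4/3}n)=o(1/\theta)$.

Choose $\rho$ so that $\mathcal U_S=\{\min_{a\in S}V_a>-\sqrt{15}\,\theta/4\}$. The event $|\zeta_0|\le1/\theta$ has probability $\Omega(1/\theta)$. Given any such $\zeta_0$, the $\Gamma_a$ fall below the threshold independently, each with probability $p=\Theta(1/N)$. The conditional Gaussian version of (10) is then at least $(1-p)^Np\,|S\oplus S'|=\Omega(1)$. By (9), the regions in the packing differ pairwise by $\Omega(1/\theta)$, as required.

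*(c)* Use the tuples from (b), with $q$ uniform on $\{\pm\frac12\}^d$. Now $\|q-s^a/2\|^2=d/2+\frac12\sqrt d\,V_a$, where $V_a=-2\langle s^a,q\rangle/\sqrt d$. Distinct $V_a$ have covariance at most $d^{-1/4}$ in absolute value. Take $\rho^2=d/2-\frac12\theta\sqrt d$. Then (9), with independent $\Gamma_a$, gives (11). □

## 6 RELATED WORK

Coverage was studied for categorical attributes in [2] and for continuous ones in [3], whose problem and error measure we adopt. Shahbazi and Asudeh [23] later trained regression models to estimate $k$-neighborhood statistics without data access, choosing the sample size by exponential search. We know of no earlier polylogarithmic bound for arbitrary high-dimensional datasets with exact $k$ and $\rho$.

Nearest neighbor sketches usually approximate the distance and guarantee each query separately. The sketches of Indyk and Wagner [13] have size at least linear in $n$. Goswami et al. [11] prove linear lower bounds for Hamming-space filters without false negatives, even when false positives are averaged over queries. Sublinear space is known for stable queries [7], and for large $k$ in fixed dimension [12]. Recent work on high-dimensional spherical range counting [15] also allows slack in the radius. Our guarantee is for most queries, and it has no such slack.

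The closest compression theorems concern Gaussian suprema. Improving on De et al. [8], Nadimpalli [19] shows that $\exp(O(1/\delta^2))$ shifted variables approximate a supremum to within $\delta$ times its Gaussian width. Coverage calls for error $\varepsilon$ times the standard deviation of a single variable. This can mean $\delta\approx\varepsilon/\sqrt{\log n}$, where that bound exceeds $n$.

Learning a set through the size of its boundary goes back to Klivans, O'Donnell and Servedio [16]. Jog [14] and Nayar [20] bound the surface area of unions of equal balls, with bounds that grow with $d$. Kozbur's anti-concentration bound for Gaussian order statistics [17] grows with $k$ and with the expected maximum. Theorem 2 uses the geometry of the cube to avoid these dependences.

Several of our tools are borrowed. The constant $2/\sqrt e$ and the entropy calculation behind it occur in the work of Dyer, Füredi and McDiarmid on convex hulls in the cube [9]. Bounding a density by integration by parts is standard in Malliavin calculus. Lemma 3 is an all-orders analogue, for the smoothing of [1, 24], of the softmax derivative bounds used in [5, 6]. Replacing an average by a sample is Maurey's method [22]. The use of many nearly independent rare events in Theorem 9 follows Nazarov's construction [21].

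## 7 EXTENSIONS AND FUTURE WORK

**Non-uniform queries.** The upper bound does not require the uniform distribution.

**Proposition 10.** *Let $\mu=\prod_i\mu_i$, where each $\mu_i$ has a density $\pi_i\ge\beta>0$ on $[0,1]$. Suppose that $\ln n\le\beta^2d/60000$. Then Theorem 6 holds with error measured by $\mu$, size counted in real numbers, and $C$ depending on $\beta$. The algorithm is assumed able to sample each $\mu_i$ and evaluate its density and distribution function.*

*Proof.* Let $v(x)=x(1-x)(2x-1)$, and use the field with components $v(q_i)/\pi_i(q_i)$. For every $t_i$,
$$\mathbb E_\mu\Big[\frac{v(q_i)}{\pi_i(q_i)}(q_i-t_i)\Big]=\int_0^1v(x)(x-t_i)\,dx=\frac1{60}.$$
The variables in brackets are bounded by $1/\beta$. By Hoeffding's inequality, their sum is at least $d/120$ for every tuple, outside measure $ne^{-\beta^2d/28800}\le C/d$. This replaces Lemma 1.

In Theorem 2, integration by parts now produces $\sum_iv'(q_i)/\pi_i(q_i)$. Its terms are independent, centered under $\mu$, and bounded by $1/\beta$. So Theorem 2 and Lemma 4 hold for $\mu$.

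Finally, draw $y$ from $\mu$, and replace $K$ in coordinate $i$ by
$$K_i(x,y)=\frac{\mu_i[0,y]-\mathbf 1[y\ge x]}{\pi_i(y)}.$$
This kernel is centered in $x$ and bounded by $1/\beta$, and $g(x)-\int g\,d\mu_i=\int g'(y)K_i(x,y)\,d\mu_i(y)$. Thus (2) holds for $\mu$, (3) loses a factor $\beta^{-2}$, and $B$ gains a factor $\beta^{-r}$. Each record also stores $\mu_i[0,y_i]$ and $\pi_i(y_i)$. The proof of Theorem 6 then applies, without rounding the stored numbers. □

**Open questions.** The critical base for $n$ lies between $2/\sqrt e$ and $\sqrt2$, and we have not determined it. For small fixed $\varepsilon$, the optimal exponent of $\log n$ lies between $\lfloor\varepsilon^{-1/5}\rfloor$ and $O(\varepsilon^{-2})$. It would also be useful to know which correlated query distributions admit short descriptions. Theorem 9(c) shows that some restriction on the distribution is necessary.

## 8 CONCLUSION

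For any fixed error in volume, once there are at least $4\log_2n$ continuous attributes, the uncovered region of every dataset can be stored in $d\cdot\mathrm{polylog}(n)$ bits and queried in comparable time. This size is optimal up to the polynomial dependence of the exponent on $1/\varepsilon$. The same guarantee is impossible with somewhat fewer attributes, or with binary ones.
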